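\documentclass[review]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{The price of disaggregating Benders cuts over time in budget-constrained dynamic facility location and network design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much of the optimal value of the budget-constrained Dynamic Uncapacitated Facility Location and Network Design Problem (DUFLNDP) can be certified by cuts that see only a few time periods at once. We allow every valid inequality that contains the routing costs of at most $r$ of the $T$ periods, together with any design variables. When the data do not change over time, the worst-case ratio of the optimum to the resulting bound is $(1+o(1))\Lambda/\ln\Lambda$ as $\Lambda=(\ln T)/r$ grows. The ratio is therefore bounded exactly when cuts may join $\Omega(\log T)$ periods. The lower bound needs only one client, and it persists until a branch-and-cut tree has exponentially many leaves. Without operating costs, the worst-case ratio over all horizons is exactly the root $\kappa>1$ of $\kappa\ln\kappa-\kappa+1=1/r$, which is $e$ for single-period cuts. If demand may vary over time, no finite ratio holds even for $r=T-1$.
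\end{abstract}
\end{frontmatter}

\section{Introduction}

In this paper we ask what is lost when the cuts for a multi-period design problem are generated one period at a time, and how many periods must be joined to recover it. We give the master problem every valid cut of the permitted kind, so the answer does not depend on how cuts are selected or strengthened.

The setting is the DUFLNDP of Ghaderi and Jabalameli \cite{GJ}, in which facilities and links are built from periodic budgets so as to minimise operating and routing costs. Pearce and Forbes \cite{PF} solve it by Benders decomposition \cite{Benders}, with one shortest path sub-problem for each client and period. They construct cuts analytically, study their Pareto-optimality in the sense of Magnanti and Wong \cite{MW}, and add feasibility cuts and budget cover inequalities. In their comparison of disaggregation levels, the finest level is the fastest. None of their inequalities contains routing costs from two different periods, although the periods are closely tied by the fact that nothing built is ever removed.

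The corresponding restriction has been studied for scenarios in stochastic integer programming. Chen and Luedtke \cite{CL} show that all single-scenario Lagrangian cuts together give the dual decomposition bound of Car{\o}e and Schultz \cite{CS}, and Sand{\i}k\c{c}{\i}, Kong and Schaefer \cite{SKS} obtain a hierarchy of bounds from groups of scenarios. Closest to our question is the work of Dey, Molinaro and Wang \cite{DMW} on sparse cuts. With $K$ scenarios, they show that scenario-specific cuts come within a factor $2-1/K$ of the optimum for packing problems and a factor $K$ for covering problems, and that these factors are tight. Their bounds depend only on the sparsity pattern. The DUFLNDP mixes packing and covering constraints, and we shall see that it admits no bound of that kind.

A second line of work concerns nested solutions. Baxter et al.\ \cite{Baxter} study incremental network design with shortest paths, a single-client relative of the DUFLNDP, and give a 4-approximation algorithm. Randomly shifted geometric sequences are a standard tool for such problems; see Goemans and Kleinberg \cite{GK} and Lin et al.\ \cite{LNRW}. Chrobak et al.\ \cite{CKNY} isolate the underlying online bidding problem, whose optimal randomised ratio is $e$. Our upper bounds use this tool, and our upper bound of $e$ is essentially the bidding argument. Lower bounds for nested solutions do not settle our question, because they compare against a separate optimum for each stage. A Benders master problem knows that the designs are nested, and all of its cuts act on one fractional plan.

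Our results are collected in Table \ref{TabResults}. To our knowledge, these ratios have not been studied before, even for $r=1$. In that case the first of them is $(1+o(1))\ln T/\ln\ln T$.

\begin{table}[ht]
\centering
\caption{Worst-case ratio of the optimum to the bound given by all cuts on at most $r$ of $T$ periods. Here $\Lambda=(\ln T)/r$, and $\kappa_r>1$ solves $\kappa\ln\kappa-\kappa+1=1/r$.}
\label{TabResults}
\begin{tabular}{|l|l|l|}
\hline
Data & Ratio & Theorems\\ \hline
Constant over time & $(1+o(1))\Lambda/\ln\Lambda$ as $\Lambda\to\infty$ & \ref{ThmUpper}, \ref{ThmLower}\\
Constant, no operating costs & at most $\kappa_r$, with limit $\kappa_r$ as $T\to\infty$ & \ref{ThmUpper}, \ref{ThmKappa}\\
Demand varying over time & infinite for every $r<T$ & \ref{ThmVary}\\ \hline
\end{tabular}
\end{table}

Section \ref{SecModel} states the model and Section \ref{SecCuts} defines the cuts. The upper bounds are proved in Section \ref{SecRound}. Matching instances are constructed in Section \ref{SecOp}, which also treats branching, and in Section \ref{SecNoOp}. Section \ref{SecDiscussion} discusses varying demand and disaggregation by client, and Section \ref{SecConclusion} concludes.

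\section{Model Formulation}\label{SecModel}

We use the model of \cite{PF} with the flow variables projected out. All data are non-negative. Except in Section \ref{SubSecVary}, instances are \emph{stationary}, meaning that the data are the same in every period.

\subsection*{Sets and parameters}
\begin{tabular}{rl}
\hline
$N$, $E$ & Nodes and links, the latter existing or potential\\
$T$ & Number of periods\\
$d_k$ & Demand at node $k$\\
$g_i$, $c_l$ & Construction costs of facility $i$ and link $l$\\
$f_i$, $h_l$ & Operating costs per period of facility $i$ and link $l$\\
$\rho_{ij}$ & Length (unit routing cost) of link $\{i,j\}$ when travelled from $i$ to $j$\\
$\bar B$, $\hat B$ & Budgets per period for facilities and for links\\ \hline
\end{tabular}

\subsection*{Variables}
\begin{tabular}{rl}
\hline
$W_{it}$, $X_{lt}$ & Binary indicators that facility $i$ and link $l$ are open in period $t$\\
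$\theta_{kt}$ & Unit routing cost of node $k$ in period $t$\\ \hline
\end{tabular}

\medskip
The \emph{design} of period $t$ is $Y_t=(W_{\cdot t},X_{\cdot t})$, which we also regard as a set of facilities and links. The existing design $Y_0$ is given. We write $F(Y_t)=\sum_i f_iW_{it}+\sum_l h_lX_{lt}$ for the operating cost of a design, and $D_k(Y_t)$ for the distance from $k$ to the nearest open facility along open links.

\subsection*{Objective}
\begin{equation}
\text{Minimise}\quad \sum_{t=1}^T\Big(F(Y_t)+\sum_{k\in N}d_k\theta_{kt}\Big)\label{Obj}
\end{equation}

\subsection*{Constraints}
\begin{align}
&Y_{t-1}\leq Y_t && \forall t\label{Nest}\\
&\sum_{i\in N} g_i(W_{it}-W_{i0})\leq t\bar B,\qquad \sum_{l\in E} c_l(X_{lt}-X_{l0})\leq t\hat B && \forall t\label{Budget}\\
&D_k(Y_1)<\infty && \forall k\label{Serve}\\
&\theta_{kt}\geq D_k(Y_t) && \forall k,t\label{Route}
\end{align}

Constraints (\ref{Nest}) keep whatever is built open, and (\ref{Budget}) allow unspent money to be carried forward. Constraints (\ref{Serve}) require every node to be served from the first period, and (\ref{Route}) are the constraints that Benders optimality cuts enforce. A binary vector $Y=(Y_1,\dots,Y_T)$ satisfying (\ref{Nest})--(\ref{Serve}) is a \emph{plan}. We assume that a plan exists and denote the optimal value by $z^*$.

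\section{Disaggregation over time}\label{SecCuts}

\subsection{Cuts of order $r$}
Throughout, $r$ is an integer with $1\leq r\leq T$.

\begin{definition}
A cut of order $r$ is a linear inequality in $(Y,\theta)$ that holds whenever $Y$ is a plan and $\theta$ satisfies (\ref{Route}), and whose $\theta$ variables belong to at most $r$ periods. The minimum of (\ref{Obj}) over all real points $(y,\theta)$ satisfying every cut of order $r$ is denoted by $z_r$.
\end{definition}

The $r$ periods need not be consecutive, and a cut may contain the design variables of all periods. We have $z_1\leq\dots\leq z_T=z^*$. Every Benders cut obtained from a sub-problem $(k,t)$ has order 1, whichever dual solution is used. So does every Lagrangian cut for one period, and every valid inequality in the design variables alone, including feasibility cuts and budget covers. Hence no warm start built from these can give a bound above $z_1$.

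The definition has the following standard probabilistic form.

\begin{lemma}\label{LemRandom}
A point $(y,\theta)$ satisfies every cut of order $r$ if and only if, for each set $S$ of at most $r$ periods, there is a random plan $Y$ with
\[
\Ex Y=y\qquad\text{and}\qquad \Ex D_k(Y_t)\leq\theta_{kt}\quad\forall k\in N,\ t\in S.
\]
\end{lemma}

\begin{proof}
Fix $S$, and let $\theta_S$ consist of the $\theta$ variables of its periods. The points $(y,\theta_S)$ for which such a random plan exists form the convex hull of the feasible points $(Y,\theta_S)$. There are finitely many plans, so this hull is a polytope plus an orthant. It is closed, and therefore equals the intersection of its valid inequalities.
\end{proof}

Different sets $S$ may thus be explained by different random plans, provided that these have the same mean.

\subsection{The price of disaggregation}

\begin{definition}
$G(T,r)$ is the least $G$ such that $z^*\leq Gz_r$ for every stationary instance with $T$ periods. $G_0(T,r)$ is the same quantity for instances with $f=0$ and $h=0$.
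\end{definition}

We put $\Lambda=(\ln T)/r$ and let $\kappa_r$ be the unique root in $(1,e]$ of
\begin{equation}
\kappa\ln\kappa-\kappa+1=1/r.\label{Kappa}
\end{equation}
Thus $\kappa_1=e$, $\kappa_2\approx2.16$, $\kappa_3\approx1.92$, and $\kappa_r=1+\sqrt{2/r}+O(1/r)$. The function $x-\kappa_r\ln x$ is smallest at $x=\kappa_r$, so
\begin{equation}
x-1+1/r\geq\kappa_r\ln x\qquad\forall x>0.\label{Tangent}
\end{equation}

\section{Rounding a master problem solution}\label{SecRound}

\subsection{Schedules}
Lemma \ref{LemRandom} provides a plan that is good in any $r$ chosen periods. We follow one such plan through $r$ milestones, then save up and begin another.

A \emph{schedule} is a sequence of integers $1=b_0\leq b_1\leq\dots\leq b_m=T$, divided into consecutive groups of at most $r$ terms. Let $C_u$ be $b_u$ plus the sum of the last terms of all groups before the group of term $u$. For $1\leq s\leq T$, let $\tau_s=C_u$, where $u$ is the first index with $b_u\geq s$. Both sequences are non-decreasing, and $C_0=\tau_1=1$. Algorithm \ref{AlgRound} turns a schedule into a plan, which by period $\tau_s$ has caught up with period $s$ of the master solution.

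\begin{algorithm}[ht]
\caption{Constructing a plan from a schedule and a point $(y,\theta)$ that satisfies all cuts of order $r$.}
\label{AlgRound}
\begin{algorithmic}
\State For each $t$, let $R_t=\min_{t'\leq t}\sum_k d_k\theta_{kt'}$, attained at $t'=\pi(t)$
\For{each group $B$}
\State Draw a plan $Y^B$ as in Lemma \ref{LemRandom}, with $S=\{\pi(b):b\in B\}$
\For{each term $b_u$ of $B$ with $C_u\leq T$}
\State In period $C_u$, open everything in $Y^B_{b_u}$ that is still closed
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{LemRound}
Suppose a random schedule has at most $\alpha$ groups in expectation, and that $\Ex\tau_s-1\leq\beta(s-1)$ for $2\leq s\leq T$, where $\beta\geq1$. Then for every $(y,\theta)$ satisfying all cuts of order $r$,
\[
z^*\leq\alpha\sum_tF(y_t)+\beta\sum_t\sum_kd_k\theta_{kt}.
\]
\end{lemma}

\begin{proof}
Fix the schedule. The designs of each $Y^B$ are nested. After term $u$, the open design is therefore the union of $Y^B_{b_u}$ and the last design of each earlier group. It costs at most $C_u$ periods of either budget. Since $C_0=1$, all nodes are served in period 1, and the algorithm produces a plan.

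In period $t$, each group contributes at most one design $Y^B_b$ to this union, with $b\leq t$. Its expected operating cost is $F(y_b)\leq F(y_t)$. Averaging over schedules gives the first term of the bound.

The design $Y^B_b$ contains $Y^B_{\pi(b)}$, so its expected routing cost is at most $R_b$. The sequence $R$ is non-increasing. Hence the expected routing cost of period $t$ is at most $R_s$ for the largest $s$ with $\tau_s\leq t$, and this equals
\[
R_T+\sum_{s\geq2:\ \tau_s>t}(R_{s-1}-R_s).
\]
Summing over $t$ and averaging over schedules gives at most
\[
TR_T+\sum_{s=2}^T(\Ex\tau_s-1)(R_{s-1}-R_s)
\leq\beta\Big(TR_T+\sum_{s=2}^T(s-1)(R_{s-1}-R_s)\Big)=\beta\sum_{t=1}^TR_t .
\]
Finally, $R_t\leq\sum_kd_k\theta_{kt}$.
\end{proof}

\subsection{Geometric schedules}
We use a randomly shifted geometric sequence, as in \cite{GK,CKNY}. Some care is needed to obtain an exact constant, because periods are integers and the first period must be served.

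\begin{theorem}\label{ThmUpper}
For all $T$ and $r$,
\[
G(T,r)\leq5+\frac{\Lambda}{\ln(e+\Lambda/2)}\qquad\text{and}\qquad G_0(T,r)\leq\kappa_r.
\]
\end{theorem}

\begin{proof}
If $T=1$ then $z_1=z^*$, so assume $T\geq2$. Let $q>1$ and $w=\ln q$. Draw $\xi$ uniformly from $[0,r)$ and consider the points $q^{i+\xi}$, $i\in\mathbb Z$. Call a point \emph{closing} if $r$ divides $i$. For a non-negative function $\phi$, the expected sum of $\phi$ over all points is $w^{-1}\int_0^\infty\phi(x)\,dx/x$. Over the closing points it is $1/r$ times this.

Keep the points from the last one below $3/2$ to the first one that is at least $T-1/2$. Replace the first by 1, the last by $T$, and every other point $x$ by $[x]=\lfloor x+1/2\rfloor$. Ending a group at each closing point and at the last point gives a schedule. The number of groups is one more than the number of closing points in $[3/(2q),T-1/2)$, so we may take $\alpha=2+\Lambda/w$.

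For $x\geq3/2$ define
\[
\Phi(x)=\int_{3/2}^x\frac{[v]-v}{v}\,dv .
\]
The integrals over successive intervals of length $1/2$ alternate in sign and decrease in size. The first is positive and at most $\frac23\cdot\frac18$. Hence $0\leq\Phi\leq1/12$.

Fix $s\geq2$ and put $\sigma=s-1/2$. Three things contribute to $\tau_s$: the unique point in $[\sigma,q\sigma)$, the closing points in $[3/2,\sigma)$, and the first point if it is closing. Therefore
\begin{equation}
\Ex\tau_s\leq\frac{(q-1)\sigma+\Phi(q\sigma)-\Phi(\sigma)}{w}+\frac{\sigma-3/2+\Phi(\sigma)}{rw}+\frac1r .\label{Tau}
\end{equation}

For the first claim, replace $r$ by 1 in the last two terms, which are non-negative. This gives $\Ex\tau_s-1\leq q\sigma/w$, and since $\sigma\leq\frac32(s-1)$ we may take $\beta=3q/(2w)$. With $q=e+\Lambda/2$, both $\alpha$ and $\beta$ are at most $5+\Lambda/w$, and Lemma \ref{LemRound} applies.

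For the second claim, $F=0$ and only $\beta$ matters. Take $q=\kappa_r$, so that $0<w\leq1$ and $1/r=qw-q+1$. The terms of (\ref{Tau}) that are linear in $\sigma$ now sum to $q\sigma$. Thus $\Ex\tau_s-1\leq q(s-1)+\Delta/w$, where
\[
\Delta=w\Big(\frac q2-1\Big)+\Phi(q\sigma)-\Phi(\sigma)+\frac{w+\Phi(\sigma)-3/2}{r}.
\]
It remains to show that $\Delta\leq0$. If $w\geq1/3$, we use that the terms in $\Phi$ total at most $1/12$, and that $w-3/2\leq-1/2$. Then
\[
\Delta\leq w\Big(\frac q2-1\Big)+\frac1{12}-\frac1{2r}=\frac1{12}-w+\frac{e^w-1}{2}.
\]
The right side is convex in $w$, and negative at $w=1/3$ and at $w=1$. If $w<1/3$, we use $\Phi(q\sigma)-\Phi(\sigma)\leq w/2$ and $w+\Phi(\sigma)-3/2\leq-1$. Then
\[
\Delta\leq\frac{w(q-1)}2-\frac1r=e^w-1-\frac{w(1+e^w)}{2}\leq0,
\]
because the trapezoid rule overestimates $\int_0^we^v\,dv$. So Lemma \ref{LemRound} applies with $\beta=\kappa_r$.
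\end{proof}

\section{Networks with operating costs}\label{SecOp}

Algorithm \ref{AlgRound} pays the operating costs again for every group. We now construct a network in which this cannot be avoided. The client can afford ever shorter routes as time passes. Averaged over their positions, all routes use the same links that are costly to operate, but two actual routes of very different quality share few of those links. The network is a covering graph, or lift (see \cite{AL}), of a chain with parallel links. Its labels play a role similar to that of the affine designs in \cite{DMW}.

\subsection{The network}\label{SubSecNet}
Fix $0<\eps\leq1/10$, and assume that $\Lambda$ is sufficiently large in terms of $\eps$. Let $J$ be any positive integer, and put
\[
K=\lfloor\log_2T\rfloor+1,\qquad L=\lceil K/\eps\rceil,\qquad A=\frac{K}{\eps r},\qquad M=\frac{2\Lambda}{\eps^2}.
\]
Note that $K\geq r\Lambda/\ln2$. Let $\Gamma$ be the group of binary vectors, added modulo 2, with coordinates $(i,j)$ for $1\leq i\leq L$ and $0\leq j<K$. Its elements are \emph{labels}, and its unit vectors are $\one_{ij}$. A \emph{block} has two kinds of potential link, each with the same length in both directions.

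\begin{itemize}
\item For $0\leq i\leq L$ and $a\in\Gamma$, a \emph{trunk} with label $a$ in layer $i$ joins $u_{ia}$ to $v_{ia}$. Its length and construction cost are zero, and its operating cost is $A/(TJ(L+1))$.
\item For each coordinate $(i,j)$ and $a\in\Gamma$, a \emph{connector} of type $(i,j)$ joins $v_{i-1,a}$ to $u_{i,a+\one_{ij}}$. It has length $2^{-j}/(JL)$, construction cost $2^j/(JL)$ and no operating cost.
\end{itemize}

The nodes $u_{0a}$ are merged into the entrance of the block, and the nodes $v_{La}$ into its exit. We place $J$ blocks in series, identifying each exit with the next entrance, so there are $J(L+1)$ layers in all. The first entrance is the client, with demand 1, and all other demands are zero. The last exit holds an existing facility. One extra node holds a second existing facility, and is joined to every other node by an existing link of length $2M$. The existing design has no operating cost. We set $\hat B=2$, and rule out new facilities by taking $g_i=1$ and $\bar B=0$.

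\emph{Route} $(j,a)$ is the path across a block that uses one connector of each type $(1,j),\dots,(L,j)$ and whose trunk in layer $i$ has label $a+\sum_{i'\leq i}\one_{i'j}$. It has length $2^{-j}/J$ and construction cost $2^j/J$.

\begin{lemma}\label{LemFrac}
For this instance, $z_r\leq(1+\eps)K/\eps$.
\end{lemma}

\begin{proof}
Let $j(t)=\lfloor\log_2t\rfloor$, and let $S$ be a set of at most $r$ periods. In each layer choose exactly $r$ labels, including those of the routes $(j(t),0)$ for $t\in S$. This is possible since $|\Gamma|\geq K\geq r$. Draw $a$ uniformly from $\Gamma$. In period 1, open the trunks whose labels are the chosen ones translated by $a$. In period $2^j$, for $0\leq j<K$, open the connectors of route $(j,a)$ in every block. At most $2t-1$ is spent by period $t$, so this is a plan.

Each trunk is open from period 1 with probability $r/|\Gamma|$. Each connector of type $(i,j)$ is open from period $2^j$ with probability $1/|\Gamma|$. Hence the mean plan does not depend on $S$. In each period $t\in S$, the client's distance is at most $2^{-j(t)}$.

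By Lemma \ref{LemRandom}, all cuts of order $r$ hold at the mean plan, with $\theta_{kt}=2^{-j(t)}$ for the client and $\theta_{kt}=2M$ elsewhere. The operating cost is $rA=K/\eps$, and the routing cost is $\sum_t2^{-j(t)}\leq K$.
\end{proof}

\subsection{The cost of a plan}
We write $c(P)$ and $\rho(P)$ for the construction cost and length of a path $P$. The next lemma allows paths to mix connector types and to move backwards between layers.

\begin{lemma}\label{LemOverlap}
Let $P$ and $Q$ be simple paths through the blocks from the client to the last exit. The number of layers in which they share a trunk is at most $J+JL\sqrt{c(P)\rho(Q)}$.
\end{lemma}

\begin{proof}
Consider a block in which they share trunks in more than one layer. Let $i<i'$ be the lowest and highest such layers, and let $a$ and $a'$ be the labels of shared trunks there. The part of either path between these two trunks avoids the entrance and exit. So $a+a'$ records the parity of the number of connectors of each type on that part.

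For each $m$ with $i<m\leq i'$, the part passes between layers $m-1$ and $m$ an odd number of times. Hence $a+a'$ has a one in some coordinate $(m,j)$, and both paths contain a connector of type $(m,j)$. Pair one such connector on $P$ with one on $Q$. The construction cost of the first times the length of the second is $(JL)^{-2}$.

Suppose that $n$ pairs are formed over all blocks. No connector is used twice for the same path, so the Cauchy--Schwarz inequality gives $n/(JL)\leq\sqrt{c(P)\rho(Q)}$. In each block, the number of shared layers exceeds the number of pairs by at most one.
\end{proof}

\begin{theorem}\label{ThmLower}
For this instance,
\begin{equation}
z^*\geq(1-7\eps)\,\frac{\Lambda}{\ln\Lambda}\cdot\frac K\eps .\label{OptLower}
\end{equation}
Consequently $G(T,r)=(1+o(1))\Lambda/\ln\Lambda$ as $\Lambda\to\infty$, uniformly in $T$ and $r$. This remains true for instances with one client and symmetric lengths.
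\end{theorem}

\begin{proof}
Take an optimal plan. We may assume that its cost is at most $\Lambda K/\eps$, as otherwise (\ref{OptLower}) holds. For $0\leq j<K$, let $\delta_j$ be the client's distance in period $2^j$. The distance is at least $\delta_j$ in all periods in $(2^{j-1},2^j]$, so
\[
\sum_j2^j\delta_j\leq2\Lambda K/\eps=\eps MK.
\]
Call $j$ \emph{good} if $2^j\delta_j\leq M$ and $2^j\leq\eps T$. At most $\eps K$ indices fail the first condition, and at most $1+\log_2(1/\eps)\leq\eps K$ fail the second. Put $p=\lceil\log_2(2M/\eps^2)\rceil$. Some residue class modulo $p$ contains a set $I$ of at least $(1-2\eps)K/p$ good indices.

For $j\in I$, let $P_j$ be a simple shortest path for the client in period $2^j$. Its length is at most $M$, so it runs through the blocks to the last exit. The budget gives $c(P_j)\leq2^{j+1}$. If $j$ and $j'=j+np$ lie in $I$, with $n\geq1$, then
\[
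c(P_j)\rho(P_{j'})\leq2M\,2^{-np}\leq\eps^{2n}.
\]
By Lemma \ref{LemOverlap}, the number of layers in which $P_{j'}$ shares a trunk with some earlier path is at most
\[
JK+JL\sum_{n\geq1}\eps^n\leq3\eps JL .
\]
Every path has a trunk in every layer, so each contributes at least $(1-3\eps)J(L+1)$ new trunks. These are open for at least $(1-\eps)T$ periods. The operating cost is therefore at least
\[
|I|(1-3\eps)(1-\eps)A\geq(1-6\eps)\,\frac{K}{rp}\cdot\frac K\eps .
\]
Since $K/r\geq\Lambda/\ln2$ and $p\leq\log_2\Lambda+\log_2(8/\eps^4)$, this gives (\ref{OptLower}) for large $\Lambda$. With Lemma \ref{LemFrac} we obtain $G(T,r)\geq(1-8\eps)\Lambda/\ln\Lambda$. As $\eps$ is arbitrary, this matches Theorem \ref{ThmUpper}.
\end{proof}

Together with Theorem \ref{ThmUpper}, this shows that $G(T,r)$ stays bounded along a sequence of pairs $(T,r)$ if and only if $r=\Omega(\log T)$.

\subsection{Branching}
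In practice the cuts are added within a branch-and-bound search. By a \emph{branch-and-cut tree of order $r$} we mean a binary tree in which each branching fixes one variable to 0 in one child and to 1 in the other. The variable may be $W_{it}$ or $X_{lt}$, or a construction variable $W_{it}-W_{i,t-1}$ or $X_{lt}-X_{l,t-1}$. The bound at a leaf is $z_r$, computed using only the plans that agree with its fixings. All locally valid cuts of order $r$ are therefore included.

Repeating a small gadget is a familiar way to force a large tree; see Basu et al.\ \cite{BCDJ}. Here the $J$ blocks serve this purpose.

\begin{theorem}\label{ThmBranch}
For the instance of Section \ref{SubSecNet}, every branch-and-cut tree of order $r$ with at most $2^{J/(T+A)}$ leaves has a leaf whose bound $z$ satisfies $z^*\geq(1-9\eps)(\Lambda/\ln\Lambda)\,z$.
\end{theorem}

\begin{proof}
We descend from the root, \emph{freezing} some blocks by deciding the opening times of all their links. Variables of facilities and existing links have the same value in all plans. At a branching on such a variable, or on a variable of a frozen block, we follow the child that agrees with its value.

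Otherwise the branching concerns a link $l$ of an unfrozen block and a period $t$. We follow a child with at most half of the remaining leaves, and freeze the block as follows. The routes $(0,a)$ are link-disjoint, so we can open one that avoids $l$ in period 1. We open $l$ in period $t$ if the variable is fixed to 1, and never otherwise. The other links of the block stay closed. On reaching a leaf, we have frozen $n\leq J/(T+A)$ blocks.

In the other blocks, use the random plans of Lemma \ref{LemFrac}. The amount spent by period $t$ is at most $2t-1+nT/J\leq2t$. So we obtain plans that agree with the fixings, and their mean still does not depend on $S$. Each frozen block adds at most $1/J$ to the client's $\theta$ in each period, and at most $A/J$ to the total operating cost. Lemma \ref{LemRandom} applies equally to the plans of the leaf, and gives
\[
z\leq(1+\eps)K/\eps+n(T+A)/J\leq(1+2\eps)K/\eps .
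\]
Comparison with (\ref{OptLower}) completes the proof.
\end{proof}

For fixed $T$, $r$ and $\eps$, the network has $\Theta(J)$ nodes and links. Essentially the whole gap therefore remains until the tree has $2^{\Omega(|N|)}$ leaves.

\section{Networks without operating costs}\label{SecNoOp}

Without operating costs, the only penalty for starting a new route is the time needed to pay for it. We now construct a network in which a route can be improved through any $r$ chosen milestones without waste, but through no more. We use lengths on widely separated scales to restrict which links are useful to a client, a device found in the work of Chuzhoy et al.\ \cite{CGNS} and of Gholami and Hajiaghayi \cite{GH} on static network design.

\subsection{The network}\label{SubSecLadder}
Let $r\leq K\leq T$, $L\geq2$ and $0<\eta<1$. Labels are now binary vectors with coordinates $(i,H)$, where $1\leq i\leq L$ and $H$ is an $r$-element subset of $\{1,\dots,K\}$. Each link below has a forward direction, and has length 1 in the reverse direction.

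\begin{itemize}
\item For each \emph{stage} $1\leq i\leq L$ and label $a$ there is a \emph{ladder}, which is a path $v^0_{ia},v^1_{ia},\dots,v^K_{ia}$ of potential links. Each has construction cost $1/L$ and forward length 0.
\item For each ladder, each $H$ and each $j\in H$, an existing link of forward length $\eta^{j+1}$ leads from $v^j_{ia}$ to $v^0_{i+1,a+\one_{iH}}$. We call it an \emph{exit} of depth $j$ and class $H$.
\item An origin $o$ has an existing link of forward length 0 to each $v^0_{1a}$.
\end{itemize}

The nodes $v^0_{L+1,a}$ hold existing facilities. There is also an existing \emph{reserve} facility, joined to every other node by an existing link of length 1. No new facility is affordable, $\hat B=1$, and there are no operating costs.

A \emph{route} is a forward path from $o$ to some $v^0_{L+1,a}$ through the $L$ stages. Its depth is the least depth of its exits. A route of depth at least $j$ has length at most $L\eta^{j+1}$. Every other path from $o$ to a facility has length at least $\eta^j$.

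\begin{lemma}\label{LemLadder}
For each set $S$ of at most $r$ periods there is a random plan in which a route of depth $\min(t,K)$ is open in every period $t\in S$. Its mean does not depend on $S$.
\end{lemma}

\begin{proof}
Choose $H$ containing $\min(t,K)$ for all $t\in S$, and draw a label $a$ uniformly. In stage $i$, take the ladder with label $a+\sum_{i'<i}\one_{i'H}$, and open its $t$-th link in period $t$ for each $t\leq K$. This spends 1 per period, and the exits of class $H$ complete the required routes. In each stage the chosen ladder is uniformly distributed.
\end{proof}

\subsection{The exact ratio}
The weights in the next proof are the usual hard weights for online bidding. The main step is to show that almost every stage of an arbitrary plan behaves like a schedule with groups of size at most $r$.

\begin{theorem}\label{ThmKappa}
For every $r$, $\lim_{T\to\infty}G_0(T,r)=\sup_TG_0(T,r)=\kappa_r$.
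\end{theorem}

\begin{proof}
Fix $0<\eps<1$ and a large $K$. Let $L=K^3$, let $T$ be sufficiently large in terms of $K$, and put $\eta=1/(TL)$. Define $\omega_j=1/(j(j+1))$ for $j<K$ and $\omega_K=1/K$, so that $\sum_{j'\geq j}\omega_{j'}=1/j$.

For each $1\leq j\leq K$, add a client with demand $\omega_j\eta^{-j}$. It has an existing link of length $\eta^j$ to the reserve facility, and one to $o$ of forward length 0 and reverse length 1. All other demands are zero. Client $j$ pays $\omega_j$ per period until a route of depth at least $j$ is open, and at most $L\eta\,\omega_j$ per period afterwards. By Lemmas \ref{LemRandom} and \ref{LemLadder},
\begin{equation}
z_r\leq\sum_{j=1}^K\omega_j(j-1)+TL\eta=\sum_{j=1}^K\frac1j\leq1+\ln K.\label{LadderLP}
\end{equation}

Now take an optimal plan. If no route of depth $K$ is ever open, its cost is at least $T/K$. For large $T$ this contradicts (\ref{LadderLP}) and Theorem \ref{ThmUpper}. So let $t_j$ be the first period with an open route of depth at least $j$, and let $P_j$ be such a route. Then $t_1\leq\dots\leq t_K$. Let $n_{ij}$ be the number of ladder links of stage $i$ on $P_1\cup\dots\cup P_j$. The budget gives $t_j\geq L^{-1}\sum_in_{ij}$, so
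\begin{equation}
z^*\geq\sum_j\omega_j(t_j-1)\geq\frac1L\sum_{i=1}^L\sum_{j=1}^K\omega_jn_{ij}-1.\label{Stages}
\end{equation}
A link of stage $i$ that first appears on $P_j$ contributes exactly $1/j$ to the inner sum.

Say that two routes \emph{separate} in stage $i$ if they use the same ladder there and leave it by exits of different classes. Their labels then differ in a coordinate $(i,H)$, which no later exit changes. So two routes separate at most once. Call a stage \emph{regular} if no two of $P_1,\dots,P_K$ separate in it. At least $L-K^2=(1-1/K)L$ stages are regular.

Fix a regular stage and read off the depths at which $P_1,P_2,\dots$ leave it. Let $b_1<\dots<b_m=K$ be the successive record values, and put $b_0=0$. Since $P_j$ leaves at depth at least $j$, record $u$ is set by a route of index at most $b_{u-1}+1$. Each ladder link of that route in this stage thus contributes at least $1/(b_{u-1}+1)$.

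Assign to record $u$ the links of its ladder between depths $b_{u-1}$ and $b_u$. If no earlier record was set on that ladder, call the record \emph{fresh} and assign to it the first $b_{u-1}$ links as well. No link is assigned twice. By regularity, all records on one ladder use exits of one class, so there are at most $r$ of them. Hence at least $m/r$ records are fresh.

Put $x_u=(b_u+1)/(b_{u-1}+1)$, so that $\prod_ux_u=K+1$. The links between depths $b_{u-1}$ and $b_u$ contribute at least $x_u-1$. Since $b_{u-1}\geq u-1$, the extra links of a fresh record contribute at least $1-1/u$. This is at least $1-\eps$ for all but at most $1/\eps$ records. Using (\ref{Tangent}),
\[
\sum_j\omega_jn_{ij}\geq(1-\eps)\sum_{u=1}^m\Big(x_u-1+\frac1r\Big)-\frac1\eps\geq(1-\eps)\kappa_r\ln(K+1)-\frac1\eps .
\]
Substituting in (\ref{Stages}) and comparing with (\ref{LadderLP}) gives
\[
\liminf_{T\to\infty}G_0(T,r)\geq\frac{(1-1/K)\big((1-\eps)\kappa_r\ln(K+1)-1/\eps\big)-1}{1+\ln K}.
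\]
Letting $K\to\infty$ and then $\eps\to0$, the right side tends to $\kappa_r$. Theorem \ref{ThmUpper} gives the reverse inequality for every $T$.
\end{proof}

\section{Discussion}\label{SecDiscussion}

\subsection{Demand that varies over time}\label{SubSecVary}
The model of \cite{GJ,PF} allows the data to depend on the period. Moderate variation in demand is harmless. If $d_k\leq d_{kt}\leq\mu d_k$ for all $k$ and $t$, the cuts are unchanged and the objective changes by a factor of at most $\mu$. Theorem \ref{ThmUpper} then holds with that extra factor. Some such restriction is necessary.

\begin{theorem}\label{ThmVary}
If demand may depend on the period, then $z^*/z_r$ is unbounded for every $T$ and $r<T$, even with one client and no operating costs.
\end{theorem}

\begin{proof}
Use the network of Section \ref{SubSecLadder} with $K=T$ and $L=2$. The only client is $o$, with demand $\eta^{-t}$ in period $t$. Lemmas \ref{LemRandom} and \ref{LemLadder} do not involve the demands, and give $z_r\leq2T\eta$.

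A plan of cost less than 1 must have an open route of depth at least $t$ in each period $t$. This route exhausts the budget, so the open ladder links are exactly the first $t$ links of one ladder in each stage. Links stay open, so these two ladders are the same in all periods. They must then be joined by exits of every depth $1,\dots,T$. But all exits between two given ladders have the same class, which contains only $r<T$ depths. Hence $z^*\geq1$, and we let $\eta\to0$.
\end{proof}

\subsection{Disaggregation by client}
Pearce and Forbes \cite{PF} observe that disaggregation tightens the bound. For cuts from linear programming duals this holds for clients and periods alike, since an aggregated cut is a weighted sum of disaggregated ones. Our results concern what happens once cuts may also exploit integrality, and here the two sets behave differently. Separating the periods has a finite price on stationary instances, whereas separating the clients can lose the whole bound when $T=1$.

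To see this, take four sites of which any two can be afforded, and one client of unit demand for each pair of sites. Clients cannot afford facilities of their own. Each is joined to its two sites by existing links, of length 0 towards the site and 1 in the reverse direction. Every plan leaves both sites of some client closed, so $z^*\geq1$. For any one client, however, we may open one of its sites and one of the other two uniformly at random. This serves the client at no cost and opens each site with probability $1/2$. By the argument of Lemma \ref{LemRandom}, all single-client cuts together give a bound of zero.

The guarantees of Theorem \ref{ThmUpper} therefore rely on cuts that may join the clients of a period. The lower bounds apply to any smaller family, including the cuts of \cite{PF}.

\section{Conclusion}\label{SecConclusion}
For the stationary DUFLNDP, generating cuts one period at a time loses a factor $(1+o(1))\ln T/\ln\ln T$ in the worst case, and a factor $e$ when there are no operating costs. Better dual solutions and stronger budget inequalities cannot remove this loss, and branching may need exponentially many leaves to reduce it. Joining $r$ periods replaces $\ln T$ by $(\ln T)/r$ and $e$ by $\kappa_r$. The rounding uses geometrically spaced milestones, which suggests trying such sets of periods when multi-period cuts are generated. These are worst-case statements on large constructed networks, and we make no claim about the benchmark instances or the effort needed to separate the cuts. The instances for Theorem \ref{ThmKappa} have many clients and asymmetric lengths, and the exact constant for one client or for symmetric lengths remains open.

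\end{document}
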